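\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Cost of Two-Sided Accuracy in Reachability Analysis with Christoffel Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a fixed order, the Christoffel function algorithm of Devonport, Yang, El Ghaoui and Arcak covers all but $\epsilon$ of the probability mass of a reachable set from $O(\epsilon^{-1}\log\epsilon^{-1})$ samples. We show that this guarantee cannot be made two-sided at a comparable cost. We consider reachable sets cut out of a box in dimension $n\ge2$ by one normalized polynomial inequality of even degree $d$ and filling at least half of the box, and we ask for a symmetric difference of volume $\epsilon$ inside the box with confidence $95\%$. Minimum-volume fitting achieves this with $O(\epsilon^{-1}\log\epsilon^{-1})$ uniform samples. The Christoffel function algorithm of any fixed order $k>d$ has worst-case sample complexity $\Theta(\epsilon^{-d})$, even when the sampling distribution is chosen optimally for the reachable set. If the order is optimized too, the exponent of $1/\epsilon$ lies between $(\min(n,d)-1)/2$ and $\min(n,d)$. It tends to $d$ as $n\to\infty$ and to $n$ as $d\to\infty$.
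\end{abstract}

\section{Introduction}

A reachable set estimate has two jobs. It should contain the states that a system can reach, so that a safety conclusion drawn from it can be trusted. It should also leave out the states that the system cannot reach, so that a safe system can be recognized as safe. For estimates built from simulation data, probabilistic guarantees usually address only the first job.

Devonport, Yang, El Ghaoui and Arcak~\cite{dyea} estimate a reachable set in $\R^n$ by the smallest sublevel set of an empirical inverse Christoffel function of order $k$ that contains the data. They prove that
\begin{equation}\label{eq:vc}
N\ge\frac5\epsilon\left(\log\frac4\delta+\binom{n+2k}{n}\log\frac{40}\epsilon\right)
\end{equation}
samples suffice to cover probability mass $1-\epsilon$ with confidence $1-\delta$. For the second job they rely on the level parameter as a volume penalty, and their experiments show tight estimates. The user is free to choose both the order and the sampling distribution. It is therefore natural to ask whether good choices extend~\eqref{eq:vc} to a two-sided guarantee, at least when the reachable set is itself described by a polynomial of low degree.

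Later work has made the one-sided guarantee cheaper, using PAC-Bayes bounds~\cite{dyea2} and conformal prediction~\cite{tebjou}; see also~\cite{dietrich}. Two-sided results for Christoffel functions let the order grow. Lasserre and Pauwels~\cite{lp} prove convergence to the support. Vu, Bachoc and Pauwels~\cite{vbp}, in the work closest to ours, bound the symmetric difference at essentially the rate $N^{-1/(n+2)}$ for smooth supports and densities bounded below. These are upper bounds. Liu, Tabbara, Sibai and Mallada~\cite{liu1,liu2} prove that every estimator needs order $r^{-n}$ samples for Hausdorff accuracy $r$ over broad classes of reachable sets. A bound for all estimators cannot answer our question, because polynomial sets can be learned in volume at a rate nearly linear in $1/\epsilon$.

We answer the question in the negative, for a normalized class of subsets of a box defined by a polynomial of even degree $d$, with $n\ge2$. For each fixed order $k>d$, we show that the worst-case sample complexity under the best sampling distribution is $\Theta(\epsilon^{-d})$. The lower bound holds for every point cloud in the box, however it was generated. We then show that raising the order can at best exchange the dependence on $d$ for a dependence on $n$: the exponent remains comparable to $\min(n,d)$, and our bounds on it meet as either parameter tends to infinity. We know of no earlier lower bound for this estimator that holds for all sampling distributions, beyond the sample size needed to invert the moment matrix.

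\subsection*{Notation}

Throughout, $n\ge2$, $d\ge2$ is even, and $Q=[-1,1]^n$. We write $\vol$ for Lebesgue measure scaled so that $\vol(Q)=1$, and $|E|$ for the length of $E\subset\R$. The vector $z(x)$ lists the $s=\binom{n+k}{n}$ monomials of degree at most $k$, and $T_j$ is the Chebyshev polynomial of degree $j$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $n$ and $d$, and also on $k$ where $k$ is said to be fixed.

\section{Preliminaries}

\subsection{The Christoffel Function Estimate}

Let $R\subset\R^n$ be the forward reachable set of a system over a finite horizon. Drawing initial states and disturbances at random and simulating the system yields independent and identically distributed (iid) samples from a probability measure $\mu$ with $\mu(R)=1$. As noted in~\cite[Remark~1]{dyea}, the randomness may be purely instrumental, so we treat $\mu$ as a design parameter.

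If a probability measure $\nu$ has an invertible moment matrix $M=\int zz^\top d\nu$, its inverse Christoffel function of order $k$ is
\begin{equation}\label{eq:var}
C(x)=z(x)^\top M^{-1}z(x)=\max_{p\ne0,\ \deg p\le k}\frac{p(x)^2}{\int p^2\,d\nu}.
\end{equation}
Algorithm~\ref{alg} is the method of~\cite{dyea}, with the sample size left free.

\begin{algorithm}
\caption{The reachable set estimate of~\cite{dyea}.}
\label{alg}
\KwIn{Order $k$; points $x^{(1)},\dots,x^{(N)}$.}
Form $\hat M=\frac1N\sum_i z(x^{(i)})z(x^{(i)})^\top$, and fail if it is singular.\;
Set $C(x)=z(x)^\top\hat M^{-1}z(x)$ and $\alpha=\max_iC(x^{(i)})$.\;
Return $\hat R=\{x:C(x)\le\alpha\}$.\;
\end{algorithm}

Whenever the algorithm returns a set, invertibility and~\eqref{eq:var} give
\begin{equation}\label{eq:basic}
N\ge s\ge k^n/n!\qquad\text{and}\qquad N\ge\alpha.
\end{equation}

\subsection{Two-Sided Accuracy}

For a polynomial $g$, let $R_g=\{x\in Q:g(x)\ge0\}$. Let $\G$ be the set of polynomials $g$ of degree $d$ such that
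\begin{itemize}
\item all coefficients lie in $[-1,1]$, and some monomial of degree $d$ has coefficient $\pm1$;
\item $g$ has a zero in $Q$, and $\vol(R_g)\ge1/2$.
\end{itemize}
These conditions are closed (the last by Fatou's lemma), so $\G$ is compact.

\begin{problem}\label{prb}
Given samples from a reachable set $R_g$ with $g\in\G$, compute a set $\hat R$ that is \emph{$\epsilon$-accurate}, meaning that $\vol\big((\hat R\cap Q)\triangle R_g\big)\le\epsilon$.
\end{problem}

\begin{remark}\label{rmk:erm}
Problem~\ref{prb} is statistically easy. Sample uniformly from $R_g$. Among the sets $R_p$ with $\deg p\le d$ that contain the samples, choose one whose volume is within $\epsilon/3$ of the infimum. By the VC bound behind~\eqref{eq:vc}, see~\cite[Lemmas~1 and~2]{dyea}, $O(\epsilon^{-1}\log\epsilon^{-1})$ samples give $\vol(R_g\setminus R_p)\le\epsilon/3$ with probability at least $0.95$. Since $\vol(R_p)\le\vol(R_g)+\epsilon/3$, the set $R_p$ is then $\epsilon$-accurate. This standard argument makes no claim about computation time.
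\end{remark}

Let $N(g,k,\epsilon)$ be the least integer, or $\infty$, with the following property. For some probability measure $\mu$ with $\mu(R_g)=1$ and for every $N\ge N(g,k,\epsilon)$, Algorithm~\ref{alg} applied to $N$ iid samples from $\mu$ is $\epsilon$-accurate with probability at least $0.95$. As in~\eqref{eq:vc}, the guarantee must hold at all sample sizes beyond the threshold. Define
\begin{align*}
N_k(\epsilon)&=\sup_{g\in\G}N(g,k,\epsilon),\\
N_*(\epsilon)&=\sup_{g\in\G}\ \inf_{k\ge1}N(g,k,\epsilon).
\end{align*}
Thus $\mu$, and in the second case also $k$, may be chosen with full knowledge of $g$ and $\epsilon$.

\subsection{Polynomial Inequalities}

We use the following classical inequalities.

\begin{lemma}\label{lem:known}
(a) (Remez inequality, \cite[Theorem~5.1.2]{be}.) If a real trigonometric polynomial $p$ of degree at most $m$ satisfies $|p|\le1$ on $[-\pi,\pi)$ outside a set of length $\sigma\le\pi/2$, then $|p|\le e^{4m\sigma}$ on $\R$.

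(b) (Bernstein's growth estimate, \cite{be}.) If a univariate polynomial $p$ of degree at most $m$ satisfies $|p|\le1$ on $[-1,1]$, then for all $\zeta\in\mathbb C$,
\[
|p(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^m\le e^{m|\zeta|}.
\]

(c) (\cite{bg}.) If $p\ne0$ is a polynomial on $\R^n$ of degree at most $m$ and $t>0$, then
\[
\vol\{x\in Q:|p(x)|\le t\max\nolimits_Q|p|\}\le4n\,t^{1/m}.
\]
\end{lemma}

\section{Limits of Christoffel Function Level Sets as Two-Sided Approximations}

Our first result determines the cost of Problem~\ref{prb} in the regime of~\eqref{eq:vc}, where the order is fixed and $\epsilon$ tends to zero.

\begin{theorem}\label{thm:fixed}
Let $n\ge2$ and let $d\ge2$ be even.

(a) For every $k\ge1$ and $0<\epsilon\le1/(800d^2k^2)$ there is $g\in\G$ with the following property. If Algorithm~\ref{alg} of order $k$ is $\epsilon$-accurate for $R_g$ on some list of $N$ points of $Q$, then
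\begin{equation}\label{eq:fixed}
N\ge\alpha\ge\frac1{24}\left(\frac1{96k^2\epsilon}\right)^{d}.
\end{equation}

(b) For every fixed $k>d$, we have $N_k(\epsilon)=\Theta(\epsilon^{-d})$ as $\epsilon\to0$.
\end{theorem}

The second result limits what can be gained by raising the order.

\begin{theorem}\label{thm:all}
Let $n\ge2$, let $d\ge2$ be even, and set
\[
\beta=\begin{cases}\dfrac{nd}{n+d}&\text{if }d\le n,\\[2ex]\dfrac{n(d-2)}{n+d-1}&\text{if }d>n.\end{cases}
\]
For all sufficiently small $\epsilon$, with $\Lambda=\log(1/\epsilon)$,
\[
\epsilon^{-\beta}\Lambda^{-2d}\lesssim N_*(\epsilon)\lesssim\min\{\epsilon^{-d},\ \epsilon^{-n}\Lambda^{n+1}\}.
\]
\end{theorem}

The exponent $\beta$ is at least $(\min(n,d)-1)/2$. It tends to $d$ as $n\to\infty$ and to $n$ as $d\to\infty$, matching the upper bound in both limits. It exceeds the exponent $1$ of Remark~\ref{rmk:erm} whenever $n\ge4$ or $d\ge6$. For instance, with six states and a boundary of degree six, no choice of order and sampling distribution brings the worst-case cost below $\epsilon^{-3}$, up to logarithms.

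We prove the lower bounds in this section and the upper bounds in Section~\ref{sec:examples}. We first show that resolving a few thin gaps forces $C$ to be almost constant near them. We then give two reasons why this is expensive, one deterministic and one probabilistic.

\subsection{A Reachable Set with Thin Gaps}

Write $x=(t,y)$ with $t\in\R$ and $y=(y_2,\dots,y_n)$, and define
\[
g_\Delta(t)=\prod_{j=1}^d(t-j\Delta),\qquad\tau=3(12k\Delta)^d,
\]
where the width $\Delta>0$ satisfies
\begin{equation}\label{eq:small}
kd^2\Delta\le1/100.
\end{equation}
The set $R_{g_\Delta}$ is the box with $d/2$ parallel slabs of width $\Delta$ removed. The lower coefficients of $g_\Delta$ are at most $e^{d^2\Delta}-1<1$ in absolute value, so $g_\Delta\in\G$. Also $\tau<1$.

For an estimate $\hat R=\{C\le\alpha\}$ and $y\in[-1,1]^{n-1}$, let
\[
\eta(y)=\big|\{t\in[-1,1]:(t,y)\in\hat R\triangle R_{g_\Delta}\}\big|.
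\]
If $\hat R$ is $\epsilon$-accurate and $y$ is uniformly distributed, then
\begin{equation}\label{eq:mean}
\Ex_y\,\eta(y)\le2\epsilon.
\end{equation}

\begin{lemma}\label{lem:flat}
Assume~\eqref{eq:small}, fix $y$, and let $F(t)=C(t,y)/\alpha-1$.

(a) If $\eta(y)\le1/(200k)$, then $|F|\le3$ on $[-3/4,3/4]$.

(b) If $\eta(y)<\Delta$, then $|F|\le\tau$ on $[0,(d+1)\Delta]$.
\end{lemma}

\begin{proof}
(a) The set $B=\{t\in[-1,1]:F(t)>0\}$ has length at most $\eta(y)+d\Delta/2\le1/(100k)$. Since $C\ge0$, we have $|F|\le1$ on $[-1,1]\setminus B$. For $\rho\in[3/4,1]$, the set of $\theta\in[-\pi,\pi)$ with $\rho\cos\theta\in B$ has length
\[
\sigma(\rho)=2\int_{B\cap(-\rho,\rho)}\frac{dt}{\sqrt{\rho^2-t^2}}.
\]
Exchanging the order of integration gives
\[
\int_{3/4}^1\sigma(\rho)\,d\rho\le\frac43\int_{3/4}^1\rho\,\sigma(\rho)\,d\rho\le\frac83|B|.
\]
Hence some $\rho$ has $\sigma(\rho)\le0.11/k$. Lemma~\ref{lem:known}(a), applied to $F(\rho\cos\theta)$ with $m=2k$, gives $|F|\le e^{0.88}<3$ on $[-\rho,\rho]$.

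(b) Part (a) applies because $\Delta\le1/(400k)$. Each interval $(j\Delta,(j+1)\Delta)$, $j=0,\dots,d$, contains a correctly classified point $a_j$. Thus $F(a_j)\le0$ for even $j$ and $F(a_j)>0$ for odd $j$. Counting multiplicity, $F$ has two zeros between consecutive points of odd index, one zero in $[a_0,a_1)$, and one in $(a_{d-1},a_d]$. This gives $d$ zeros $t_1,\dots,t_d$ in $I=[0,(d+1)\Delta]$.

Let $r=3d/(8k)$, so that $|I|/r\le4k\Delta\le0.01$. By part (a) and Lemma~\ref{lem:known}(b), $|F(\zeta)|\le3e^{8kr/3}=3e^d$ on the circle $|\zeta|=r$. The maximum principle for $F(\zeta)/\prod_j(\zeta-t_j)$ now gives, for $t\in I$,
\[
|F(t)|\le3e^d\left(\frac{|I|}{r-|I|}\right)^d\le3\left(\frac{4ek\Delta}{0.99}\right)^d\le\tau.
\]
\end{proof}

\subsection{Flatness Requires a Large Level Parameter}

By Lemma~\ref{lem:flat}, an accurate estimate has $C/\alpha$ close to $1$ on most of the hyperplane $t=0$ inside $Q$. However, the leading coefficient of $C$ along a coordinate line cannot be small. The next lemma exploits this conflict. It is a weighted form of P\'olya's inequality, proved by the usual contraction argument~\cite[Section~5.3]{ransford}. The related principle that a large leading coefficient prevents the zeros of a bounded polynomial from clustering is due to Erd\H os and Tur\'an~\cite{et}.

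\begin{lemma}\label{lem:chord}
Let $C$ be the inverse Christoffel function of order $k$ of any probability measure on $Q$, and let $\alpha>0$. Fix $y_3,\dots,y_n$ and set
\[
P(\xi)=C(0,\xi,y_3,\dots,y_n)/\alpha-1.
\]
Let $G\subset E\subset[-1,1]$ be measurable with $|E|>0$, and suppose that $|P|\le3$ on $E$ and $|P|\le\tau$ on $G$, where $0<\tau\le3$. Then
\[
\alpha\ge\frac1{4\tau}\left(\frac{|E|}2\right)^{2k}\left(\frac\tau3\right)^{\omega},\qquad\omega=\sqrt{\frac{|E\setminus G|}{|E|}}.
\]
\end{lemma}

\begin{proof}
Since $|T_k(x_2)|\le1$ on $Q$, formula~\eqref{eq:var} gives $C(x)\ge T_k(x_2)^2$ on all of $\R^n$. Letting $\xi\to\infty$, we see that $P$ has degree $2k$ and leading coefficient at least $4^{k-1}/\alpha$.

The function $\varphi(\xi)=|E\cap(-\infty,\xi]|$ is $1$-Lipschitz and carries Lebesgue measure on $E$ to Lebesgue measure on $[0,|E|]$. Let $\chi(u)=1/(\pi\sqrt{u(|E|-u)})$ be the arcsine density on this interval. It satisfies
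\[
\int\log|u-u_0|\,\chi(u)\,du=\log(|E|/4),\qquad u_0\in[0,|E|].
\]
Let $\sigma$ be the probability measure on $E$ with density $\chi\circ\varphi$. For each complex zero $\zeta$ of $P$ we have $|\xi-\zeta|\ge|\varphi(\xi)-\varphi(\operatorname{Re}\zeta)|$. Summing over the zeros gives
\begin{equation}\label{eq:log}
\int\log|P|\,d\sigma\ge\log\frac{4^{k-1}}\alpha+2k\log\frac{|E|}4.
\end{equation}

The density of $\sigma$ is a rearrangement of $\chi$. Among sets of a given length, two equal intervals at the ends have the largest arcsine mass. Therefore
\[
\sigma(E\setminus G)\le\frac4\pi\arcsin\frac\omega{\sqrt2}\le\omega,
\]
the last step by convexity on $[0,1]$. The left side of~\eqref{eq:log} is thus at most $\log\tau+\omega\log(3/\tau)$, and the claim follows.
\end{proof}

\emph{Proof of Theorem~\ref{thm:fixed}(a).}
Take $g=g_\Delta$ with $\Delta=8k\epsilon$, which satisfies~\eqref{eq:small}. By~\eqref{eq:mean} we can fix $y_3,\dots,y_n$ so that the mean of $\eta$ over $\xi=y_2\in[-1,1]$ is at most $2\epsilon$. Let $E=G=\{\xi:\eta<\Delta\}$. Markov's inequality gives $|E|/2\ge1-1/(4k)$, so $(|E|/2)^{2k}\ge1/2$. Lemmas~\ref{lem:flat} and~\ref{lem:chord} give $\alpha\ge1/(8\tau)$. Together with~\eqref{eq:basic}, this is~\eqref{eq:fixed}. \hfill$\blacksquare$

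\smallskip
\emph{Proof of the lower bound in Theorem~\ref{thm:all} for $d\le n$.}
Set $\Delta=\epsilon\Lambda^2$ and $k_0=\epsilon^{-d/(n+d)}/40$. The polynomial $g_\Delta$ does not depend on $k$, and it belongs to $\G$ for small $\epsilon$. Consider any order and any $N$ points of $Q$ that give an $\epsilon$-accurate estimate. If $k>k_0$, then $N\gtrsim\epsilon^{-\beta}$ by~\eqref{eq:basic}.

Suppose that $k\le k_0$. Since $d\le n$, we have $k^2\epsilon\le1/1600$, and~\eqref{eq:small} holds for small $\epsilon$. Fix $y_3,\dots,y_n$ as above, and let
\[
E=\{\xi:\eta\le1/(200k)\},\qquad G=\{\xi:\eta<\Delta\}\subset E.
\]
Markov's inequality gives $|E|/2\ge1-400k\epsilon$, and hence $(|E|/2)^{2k}\ge1-800k^2\epsilon\ge1/2$. It also gives $|E\setminus G|\le4/\Lambda^2$, so $\omega\le2/\Lambda$. Since $\tau/3\ge\epsilon^d$, we obtain $(\tau/3)^\omega\ge e^{-2d}$. Lemmas~\ref{lem:flat} and~\ref{lem:chord} now yield
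\[
N\ge\alpha\gtrsim\tau^{-1}\gtrsim(k_0\epsilon\Lambda^2)^{-d}\gtrsim\epsilon^{-\beta}\Lambda^{-2d}.
\]
This proves the bound. \hfill$\blacksquare$

\begin{remark}\label{rmk:weights}
The proof of the bound on $\alpha$ in~\eqref{eq:fixed} applies to every probability measure on $Q$ and every level. It therefore covers reweighted data. For example, D-optimal weights have $\alpha=s$~\cite{kw}, so at a fixed order they fail on this reachable set for small $\epsilon$, regardless of the amount of data.
\end{remark}

\subsection{Flatness Is Unstable under Deletion of a Sample}

The preceding proof needs $k\lesssim\epsilon^{-1/2}$, so it cannot give an exponent above $n/2$. To approach the exponent $n$ we use the randomness of the data. A flat Christoffel function stops being flat when an influential sample is deleted. The difficulty is that deleting an \emph{influential} sample biases the remaining data. We show that this bias is bounded by an absolute constant.

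Call a list of points $S$ \emph{regular} if $A_S=\sum_iz(x^{(i)})z(x^{(i)})^\top$ is invertible. For regular $S$, let
\[
K_S(x,x')=z(x)^\top A_S^{-1}z(x'),\qquad L_S(x)=K_S(x,x).
\]
The matrix $H_{ij}=K_S(x^{(i)},x^{(j)})$ is an orthogonal projection. Write $h_j=H_{jj}$, and let $S-j$ be the list with its $j$th point deleted. Then $S-j$ is regular exactly when $h_j<1$, and in that case the Sherman--Morrison formula reads
\begin{equation}\label{eq:sm}
A_{S-j}^{-1}=A_S^{-1}+\frac{A_S^{-1}z(x^{(j)})z(x^{(j)})^\top A_S^{-1}}{1-h_j}.
\end{equation}
Given a nonzero vector $b\in\R^s$, define
\[
q_i=b^\top A_S^{-1}z(x^{(i)}),\qquad V=b^\top A_S^{-1}b=\sum_iq_i^2,
\]
and the weights $w_i(S)=q_i^2/V$. Set $w_i(S)=0$ if $S$ is not regular.

\begin{lemma}\label{lem:delete}
Let $S$ consist of $N+1$ iid samples from any probability measure $\mu$, and let $b\ne0$. For every measurable set $\mathcal B$ of lists of length $N$,
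\[
\Ex\sum_iw_i(S)\,\mathbf 1\{S-i\in\mathcal B\}\le\sqrt{10\,\mu^N(\mathcal B)}.
\]
\end{lemma}

\begin{proof}
For a list $S'$ of $N$ iid samples, let
\[
W(S')=(N+1)\int w_{N+1}\big((S',x)\big)\,d\mu(x).
\]
By symmetry the left side equals $\Ex[W\mathbf 1_{\mathcal B}]$. By the Cauchy--Schwarz inequality, it suffices to prove $\Ex W^2\le10$.

Let $U$ consist of $N+2$ iid samples, and let $w_{ij}$ be the weight that the $i$th point of $U$ receives in $U-j$. Expanding the square and using symmetry,
\[
\Ex W^2=\frac{N+1}{N+2}\,\Ex\sum_{i\ne j}w_{ij}w_{ji}.
\]
We show that the sum is at most $10$ for every $U$. It vanishes unless $U$ is regular. Compute $H$, $q_i$ and $V$ for $U$, and let $u_i=q_i/\sqrt V$, so that $\sum_iu_i^2=1$. Only pairs $i\ne j$ with $h_i,h_j<1$ contribute, and we restrict all sums to these. By~\eqref{eq:sm},
\[
w_{ij}=\frac{\big(u_i+H_{ij}u_j/(1-h_j)\big)^2}{1+u_j^2/(1-h_j)}\le2u_i^2+2r_{ij},
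\]
where
\[
r_{ij}=\frac{H_{ij}^2u_j^2}{(1-h_j)(1-h_j+u_j^2)}.
\]
Since $H^2=H$, for each $j$ we have
\[
\sum_ir_{ij}\le\sum_{i\ne j}\frac{H_{ij}^2}{1-h_j}\le h_j\le1.
\]
Since $I-H$ is positive semidefinite, $H_{ij}^2\le(1-h_i)(1-h_j)$, and hence $r_{ij}r_{ji}\le u_i^2u_j^2$. Finally, $\sum_jw_{ji}\le1$ for each $i$. Combining these facts,
\begin{align*}
\sum w_{ij}w_{ji}&\le2\sum u_i^2w_{ji}+4\sum r_{ij}u_j^2+4\sum r_{ij}r_{ji}\\
&\le2+4+4=10.
\end{align*}
\end{proof}

We will take $b=z(\Delta,y)-z(0,y)$, for which $q_i$ measures the influence of the $i$th sample on the slope next to the gaps. The total influence is usually not small.

\begin{lemma}\label{lem:V}
Assume~\eqref{eq:small}. Let $S$ be a regular list of $N+1$ points of $Q$, let $y$ be uniform on $[-1,1]^{n-1}$, and let $b=z(\Delta,y)-z(0,y)$. With probability at least $0.94$ over $y$,
\[
V\ge V_0:=c_n\frac{k^{n-1}(k\Delta)^2}{N+1},
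\]
where $c_n>0$ depends only on $n$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, every polynomial $p$ of degree at most $k$ satisfies
\begin{equation}\label{eq:cs}
\big(p(\Delta,y)-p(0,y)\big)^2\le V\sum_ip(x^{(i)})^2.
\end{equation}
Let $m=\lfloor(k-1)/n\rfloor$, so that $m+1\ge k/n$, and define
\[
\kappa(v,\xi)=\frac{\sum_{l=0}^mT_l(v)T_l(\xi)}{\sum_{l=0}^mT_l(v)^2}.
\]
The identity $T_{2l}=2T_l^2-1$ gives $T_l^2+T_{2l}^2\ge7/16$. Summing over $0\le l\le m/2$ shows that the denominator is at least $(m+1)/10$. For $|\xi|\le1$, orthogonality bounds the mean square of the numerator by $m+1$ when $v$ has the arcsine distribution on $[-1,1]$, and therefore by $\pi(m+1)/2$ when $v$ is uniform. For uniform $v$ we thus have $\Ex_v\,\kappa(v,\xi)^2\le160n/k$.

Let $j$ be the odd member of $\{m,m+1\}$, so that $j\ge k/(2n)$, and take
\[
p(x)=T_j(x_1)\prod_{l=2}^n\kappa(y_l,x_l).
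\]
Its degree is at most $nm+1\le k$. Since $\kappa(v,v)=1$,
\[
|p(\Delta,y)-p(0,y)|=\sin(j\arcsin\Delta)\ge k\Delta/(4n).
\]
Moreover, $\Ex_y\sum_ip(x^{(i)})^2\le(N+1)(160n/k)^{n-1}$. Markov's inequality and~\eqref{eq:cs} complete the proof.
\end{proof}

\emph{Proof of the lower bound in Theorem~\ref{thm:all} for $d>n$.}
Set $\Delta=200\epsilon$ and $k_0=\epsilon^{-(d-2)/(n+d-1)}$, so that $k_0^n=\epsilon^{-\beta}$. Suppose that some order $k$ and some $\mu$ on $Q$ give $\epsilon$-accuracy for $R_{g_\Delta}$ with probability at least $0.95$ at both sample sizes $N$ and $N+1$. We show that $N\gtrsim k_0^n$. By~\eqref{eq:basic} we may assume $k\le k_0$, and then~\eqref{eq:small} holds for small $\epsilon$.

Draw $y$ uniformly and independently of the data. Call a list $S$ \emph{flat} if it is regular and the oscillation (maximum minus minimum) of $L_S$ on the segment $J=[0,\Delta]\times\{y\}$ is at most $2\tau$. By~\eqref{eq:basic}, $L_S$ equals $C/\alpha$ times a factor in $(0,1]$. So Lemma~\ref{lem:flat}(b) shows that a regular list is flat whenever $\eta(y)<\Delta$. By~\eqref{eq:mean}, at both sample sizes,
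\begin{equation}\label{eq:notflat}
\Prob(\text{the list is not flat})\le0.05+2\epsilon/\Delta=0.06.
\end{equation}

Now let $S$ have $N+1$ points, and let $b=z(\Delta,y)-z(0,y)$. By~\eqref{eq:sm}, when $S-i$ is regular,
\[
K_S(x,x^{(i)})^2=(1-h_i)\big(L_{S-i}(x)-L_S(x)\big).
\]
If $S$ and $S-i$ are both flat, this function has oscillation at most $4\tau$ on $J$. The number $q_i$ is the difference between the values of $K_S(\cdot,x^{(i)})$ at the ends of $J$. If these values have the same sign, then $q_i^2\le4\tau$. Otherwise $K_S(\cdot,x^{(i)})$ vanishes somewhere on $J$, so both values are at most $2\sqrt\tau$ in absolute value. In either case $q_i^2\le16\tau$.

Consequently, on the event that $S$ is flat and $V\ge V_0$,
\[
1\le\frac{16\tau(N+1)}{V_0}+\sum_iw_i(S)\,\mathbf 1\{S-i\text{ is not flat}\}.
\]
This event has probability at least $0.88$, by~\eqref{eq:notflat} and Lemma~\ref{lem:V}. Apply Lemma~\ref{lem:delete} for each $y$, and then Jensen's inequality and~\eqref{eq:notflat}. This bounds the expectation of the last sum by $\sqrt{0.6}<0.78$. Hence $16\tau(N+1)\ge V_0/10$. Since $d\ge n+1$ and $k\le k_0$, it follows that
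\[
(N+1)^2\gtrsim k^{n+1-d}\epsilon^{2-d}\ge k_0^{n+1-d}\epsilon^{2-d}=k_0^{2n}.
\]
This proves the bound, with no logarithmic loss. \hfill$\blacksquare$

\begin{remark}
The lower bounds do not depend on $R_{g_\Delta}$ being disconnected. Their proofs allow data anywhere in $Q$, so they hold at accuracy $\epsilon/2$ for any reachable set in $Q$ that differs from $R_{g_\Delta}$ by volume at most $\epsilon/2$. Joining consecutive pieces by thin bridges gives such a set in the form of a folded band, homeomorphic to a box.
\end{remark}

\section{Examples Attaining the Upper Bounds}
\label{sec:examples}

This section constructs two families of sampling distributions, which complete the proofs of both theorems. They use knowledge of the reachable set, and their purpose is to show how much room the lower bounds leave. Their supports are proper subsets of $R_g$. At any given sample size, adding a little mass on the rest of $R_g$ changes the success probability by as little as desired.

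\subsection{Fixed Order: Sampling on a Hypersurface}

Fix $k>d$. We prove $N_k(\epsilon)\lesssim\epsilon^{-d}$. This completes Theorem~\ref{thm:fixed}(b), and with $k=d+1$ it gives the first upper bound in Theorem~\ref{thm:all}. It is known that the moment matrix of data on an algebraic set identifies that set~\cite{ppl}. We put most samples on an auxiliary hypersurface $\{f=0\}$, chosen so that $R_g=\{f^2\le1\}\cap Q$, and use one rare point to set the level.

\begin{lemma}\label{lem:nodes}
There are constants $B,c>0$, depending only on $n,d,k$, such that every $g\in\G$ admits interpolation nodes $v_0,\dots,v_{s-1}\in R_g$ for polynomials of degree at most $k$, whose Lagrange basis $\ell_0,\dots,\ell_{s-1}$ satisfies
\begin{gather*}
\ell_0^2>1\ \text{on }Q\setminus R_g,\qquad\ell_0^2\le1-cg\ \text{on }R_g,\\
\textstyle\sum_{j\ge1}\ell_j^2\le B\ \text{on }Q.
\end{gather*}
\end{lemma}

\begin{proof}
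Since $\G$ is compact, it suffices to find constants that work in a neighborhood of each $g_0\in\G$.

Choose nonzero, pairwise nonproportional linear forms $\lambda_1,\dots,\lambda_{k-d}$ with $|\lambda_j|\le1/2$ on $Q$, none of which divides the top homogeneous part of $g_0$. This is possible because $n\ge2$. Let $\psi=\gamma\prod_j(1+\lambda_j)$ with $\gamma>0$. The top homogeneous part of $g_0\psi$ has a simple linear factor. So $g_0\psi$ is not a composition $q\circ p$ of polynomials with $q$ univariate of degree at least two.

The Bertini--Krull theorem~\cite[Chapter~3]{schinzel} states that if a nonconstant polynomial $P$ in at least two variables is not such a composition, then $P-a$ is irreducible over $\mathbb C$ for all but finitely many $a$. We can therefore choose $\gamma$ so that $f_0=1-g_0\psi$ is irreducible and $1<\max_Qg_0\psi<2$. Since $g_0$ has a zero in $Q$, the polynomial $f_0$ takes both signs in the interior $Q^\circ$.

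Any polynomial $p$ that vanishes on $\{f_0=0\}\cap Q^\circ$ is a multiple of $f_0$. Indeed, after a linear change of coordinates, $f_0$ changes sign on an open family of segments in $Q^\circ$ parallel to the last axis. If $f_0$ did not divide $p$, then by Gauss's lemma the ideal $(f_0,p)$ would contain a nonzero polynomial in the first $n-1$ variables. That polynomial would vanish on an open set, which is impossible.

Let $Z$ be the set of zeros of $f_0$ in $Q^\circ$ at which $\nabla f_0\ne0$. If $p$ vanishes on $Z$, apply the preceding paragraph to the product of $p$ with a nonzero partial derivative of $f_0$. It shows that $f_0$ divides $p$. As $\deg f_0=k$, the polynomials of degree at most $k$ that vanish on $Z$ form the line $\R f_0$. Hence some $s-1$ points of $Z$ are interpolation nodes for a fixed complement of this line.

For $g\in\G$ near $g_0$, let $f=1-g\psi$. By the implicit function theorem, these points move continuously with $g$ to zeros $v_1,\dots,v_{s-1}\in Q^\circ$ of $f$. They lie in $R_g$ because $g(v_j)=1/\psi(v_j)>0$. They remain interpolation nodes for the same complement, with Lagrange polynomials $\tilde\ell_j$ that depend continuously on $g$. Let $v_0$ be any zero of $g$ in $Q$, so that $f(v_0)=1$. The full Lagrange basis is then
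\[
\ell_0=f,\qquad\ell_j=\tilde\ell_j-\tilde\ell_j(v_0)f\quad(j\ge1),
\]
and it is uniformly bounded on $Q$ for $g$ near $g_0$. Finally, $1-f^2=g\psi(2-g\psi)$, where $\psi(2-g\psi)$ is bounded below on $Q$ by a positive constant for $g$ near $g_0$.
\end{proof}

Let $\mu$ give mass $\theta\le1/(4s)$ to $v_0$ and divide the remaining mass equally among the other nodes. Let $m_j$ count the samples at $v_j$. By Chebyshev's inequality, once $N$ exceeds a large constant times $1/\theta$, with probability at least $0.95$ we have
\[
1\le m_0\le2\theta N,\qquad m_j\ge N/(2s)\quad(j\ge1).
\]
The moment matrix is diagonal in the Lagrange basis, so $C=N\sum_j\ell_j^2/m_j$ and $\alpha=N/m_0$. Hence
\[
\ell_0^2\le C/\alpha\le\ell_0^2+4sB\theta\quad\text{on }Q.
\]
It follows that $\hat R\cap Q\subset R_g$ and that $0\le g\le4sB\theta/c$ on $R_g\setminus\hat R$. Since $\max_Q|g|\gtrsim1$ on $\G$, Lemma~\ref{lem:known}(c) gives $\vol(R_g\setminus\hat R)\lesssim\theta^{1/d}$. Taking $\theta$ to be a small constant times $\epsilon^d$ proves $N_k(\epsilon)\lesssim\epsilon^{-d}$. \hfill$\blacksquare$

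\subsection{Growing Order: Sampling from an Optimal Design}

It remains to prove $N_*(\epsilon)\lesssim\epsilon^{-n}\Lambda^{n+1}$. Let $g\in\G$, and let $Z$ now denote the zero set of $g$ in $Q$. By~\cite{wongkew}, the points of $Q$ within distance $r\le1$ of $Z$ have volume $\lesssim r$. Take $r$ to be a small constant times $\epsilon$, so that this volume is at most $\epsilon$. The compact set
\[
R'=\{x\in R_g:\operatorname{dist}(x,Z)\ge r\}
\]
has positive volume when $\epsilon<1/2$.

We use the needle polynomials of~\cite{kl}, as in~\cite{lp}. For $x\in Q$ and $j=\lfloor k/2\rfloor$, let
\[
p_x(v)=\frac{T_j\big(1+(r^2-\|v-x\|^2)/(4n)\big)}{T_j\big(1+r^2/(4n)\big)}.
\]
Then $p_x(x)=1$, and $|p_x(v)|\le2(1+r/(2\sqrt n))^{-j}$ for $v\in Q$ with $\|v-x\|\ge r$. Since $s\le(k+1)^n$, there is an order $k\lesssim\Lambda/\epsilon$ for which
\begin{equation}\label{eq:needle}
p_x(v)^2\le\frac1{100s}\qquad(x,v\in Q,\ \|v-x\|\ge r).
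\end{equation}

By the Kiefer--Wolfowitz theorem~\cite{kw}, there is a probability measure $\nu$ on $R'$ whose moment matrix $M$ is invertible and satisfies $z^\top M^{-1}z\le s$ on $R'$. Choose $v_0\in Z$, and let $\mu=(1-\theta)\nu+\theta\delta_{v_0}$ with $\theta=1/(20s)$.

The matrix Chernoff inequality~\cite[Theorem~1.1]{tropp} gives the following. A sum of $N$ iid positive semidefinite $s\times s$ matrices with mean $aI$ and norm at most $s$ has least eigenvalue at least $aN/2$, except with probability at most $se^{-aN/(8s)}$. Apply this to $\mathbf 1\{x\ne v_0\}M^{-1/2}z(x)z(x)^\top M^{-1/2}$, with $a=1-\theta$. Apply Chebyshev's inequality to the number $m_0$ of samples at $v_0$. Once $N$ exceeds a large constant times $s\log s$, with probability at least $0.95$ we obtain
\[
\hat M\succeq M/4,\qquad\theta N/2\le m_0\le2\theta N.
\]

On this event, $C\le4s$ on $R'$ and $C(v_0)\le N/m_0\le40s$, so $\alpha\le40s$. Using $p_{v_0}$ in~\eqref{eq:var} together with~\eqref{eq:needle} gives
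\[
\alpha\ge C(v_0)\ge\Big(2\theta+\frac1{100s}\Big)^{-1}>4s.
\]
Thus $R'\subset\hat R$. If $x\in Q\setminus R_g$ has distance at least $r$ from $Z$, then it has distance at least $r$ from $R_g$, because every segment from $x$ to $R_g$ meets $Z$. Using $p_x$ in~\eqref{eq:var} then gives $C(x)\ge100s>\alpha$. All errors in $Q$ therefore lie within distance $r$ of $Z$, and the estimate is $\epsilon$-accurate. Since $s\log s\lesssim\epsilon^{-n}\Lambda^{n+1}$, Theorem~\ref{thm:all} is proved. \hfill$\blacksquare$

\section{Conclusion}

The nearly linear dependence on $1/\epsilon$ in the guarantee of~\cite{dyea} does not extend to two-sided accuracy. For the class $\G$ and a fixed order $k>d$, the best sampling distribution gives worst-case cost $\Theta(\epsilon^{-d})$, and optimizing the order leaves an exponent comparable to $\min(n,d)$. The obstacle is not the sum-of-squares form of the estimate, since each $R_g$ is exactly a sublevel set in $Q$ of the square $(1-\gamma g)^2$ for small $\gamma>0$. It comes from requiring the matrix of that form to be the inverse of a moment matrix.

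These are worst-case results for small $\epsilon$, and the hard reachable set depends on $\epsilon$. They are compatible with the good performance reported in~\cite{dyea} at moderate accuracy. Two questions remain open. The first is the exact exponent of $N_*(\epsilon)$ for finite $n$ and $d$. The second is the cost of two-sided accuracy when the level is calibrated on separate data, as in~\cite{tebjou}. The lower bound on $\alpha$ in Remark~\ref{rmk:weights} still holds there, but $\alpha$ is no longer bounded by the sample size.

\begin{thebibliography}{99}

\bibitem{dyea} A.~Devonport, F.~Yang, L.~El~Ghaoui, and M.~Arcak, ``Data-driven reachability analysis with Christoffel functions,'' arXiv:2104.13902, 2021.

\bibitem{dyea2} A.~Devonport, F.~Yang, L.~El~Ghaoui, and M.~Arcak, ``Data-driven reachability analysis and support set estimation with Christoffel functions,'' arXiv:2112.09995, 2021.

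\bibitem{tebjou} A.~Tebjou, G.~Frehse, and F.~Chamroukhi, ``Data-driven reachability using Christoffel functions and conformal prediction,'' \emph{Proc. Mach. Learn. Res.}, vol.~204, 2023; arXiv:2309.08976.

\bibitem{dietrich} E.~Dietrich, H.~Krasowski, and M.~Arcak, ``Probably approximately correct guarantees for data-driven reachability analysis: A theoretical and empirical comparison,'' arXiv:2604.02953, 2026.

\bibitem{lp} J.~B. Lasserre and E.~Pauwels, ``The empirical Christoffel function with applications in data analysis,'' \emph{Adv. Comput. Math.}, vol.~45, 2019; arXiv:1701.02886.

\bibitem{vbp} M.~T. Vu, F.~Bachoc, and E.~Pauwels, ``Rate of convergence for geometric inference based on the empirical Christoffel function,'' arXiv:1910.14458, 2019.

\bibitem{liu1} J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada, ``On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity,'' arXiv:2607.18606, 2026.

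\bibitem{liu2} J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada, ``Fundamental limits of sampling-based reachability: Geometry and flow distortion,'' arXiv:2610.40473, 2026.

\bibitem{be} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{bg} Yu.~A. Brudnyi and M.~I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol.~7, 1973.

\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{et} P.~Erd\H os and P.~Tur\'an, ``On the uniformly-dense distribution of certain sequences of points,'' \emph{Ann. of Math.}, vol.~41, 1940.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.

\bibitem{ppl} E.~Pauwels, M.~Putinar, and J.~B. Lasserre, ``Data analysis from empirical moments and the Christoffel function,'' \emph{Found. Comput. Math.}, vol.~21, 2021.

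\bibitem{schinzel} A.~Schinzel, \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press, 2000.

\bibitem{wongkew} R.~Wongkew, ``Volumes of tubular neighbourhoods of real algebraic varieties,'' \emph{Pacific J. Math.}, vol.~159, 1993.

\bibitem{kl} A.~Kro\'o and D.~S. Lubinsky, ``Christoffel functions and universality in the bulk for multivariate orthogonal polynomials,'' \emph{Canad. J. Math.}, vol.~65, 2013.

\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\end{thebibliography}

\end{document}
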